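# A Short Analysis of Greedy Multiplicative Weights for Triangle Packing

Claude

*Autonomous unpublished manuscript*

## Abstract

Fractional triangle packings certify the quality of heuristic solutions for correlation clustering and max-cut. Lüderssen, Bercea and Neumann (2026) compute such packings with a multiplicative weights algorithm that adds a whole greedy packing in each iteration. Their main theorem states that the output has value at least $(\mathsf{OPT}_{\mathsf{ITP}}-2)/(1+\varepsilon)$, where $\mathsf{OPT}_{\mathsf{ITP}}$ is the integral optimum, and that the running time is near-linear on sparse graphs. We give a simpler proof, consisting of one loop invariant and one chain of inequalities. With no extra work, it shows that the guarantee also holds against the *fractional* optimum, rounded down. It also obtains the factor $1+\varepsilon$ with the algorithm's stated parameters, without rescaling $\varepsilon$.

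## 1. Introduction

Every clustering of a signed graph disagrees with some edge of each triangle that has exactly one negative edge (Bansal et al., 2004). Likewise, every cut misses some edge of each triangle. A fractional packing of such triangles therefore bounds the optimum of correlation clustering or max-cut on a given instance.

Lüderssen et al. (2026) gave a practical algorithm for finding these packings, based on multiplicative weights updates (MWU). Its speed comes from updating many triangles at once, and they identify these batches as the main difficulty in the analysis. Their proof compares the sorted costs of a greedy and an optimal integral packing, and then carries out a convergence analysis for general bounded-width oracles. It is natural to ask: *Is there a direct reason why greedy batches work?*

**Our contributions.** We give a short, self-contained proof of their main theorem (their Theorem 2), for the same algorithm and with the same running time.

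The idea is that *the greedy oracle can always afford what remains of an optimal solution*. Whenever the oracle puts three units of mass on a cheapest available triangle, we delete three units from the optimum. Three units suffice to remove all conflicts with that triangle, and they cost at least as much as the oracle paid. So the oracle continues until fewer than three units are left. Convergence then follows from the exact form of the update: each iteration multiplies at most a third of the total weight by a fixed factor.

The argument never uses integrality, so it also compares the output with the fractional optimum. This can be twice the integral optimum, as it is for all triangles in a disjoint union of copies of $K_4$.

**Related Work.** The algorithm is due to Lüderssen et al. (2026), who build on Plotkin et al. (1995). We know of no other analysis of it. Fischer et al. (2025) approximate the same linear program (LP) with a different algorithm, which updates one triangle at a time, following Garg and Könemann (2007) and Fleischer (2004). We compare the proofs at the end of Section 3.

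Both of our tools have precedents. Letting each greedy choice displace a bounded part of an optimal solution is a classical exchange argument; see Mestre (2006). Anegg et al. (2021) charge a fractional hypergraph matching to a greedy one. Aleman Espinosa et al. (2026) analyze a cheapest-first greedy algorithm for budgeted packing by maintaining a comparison set. The total weight is the standard MWU potential (Arora et al., 2012). We bound it through the weight of the updated set, as do Littlestone and Warmuth (1994) and Assadi (2024).

## 2. Preliminaries

Let $G=(V,E)$ be a graph with $n$ vertices, none of them isolated, $m\ge 3$ edges and arboricity $\alpha$. We view a triangle as a set of three edges. Let $\mathcal T$ be a set of triangles of $G$, given by a list or by a constant-time membership test. Arithmetic operations take unit time.

**Triangle Packings.** Let $A\in\{0,1\}^{E\times\mathcal T}$ be the incidence matrix of edges and triangles. A *fractional packing* is a vector $x\ge 0$ with $Ax\le\mathbf 1$. Its *value*, or *mass*, is $|x|=\sum_t x_t$. Fractional packings are exactly the feasible solutions of the dual of the triangle cover LP.

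We write $\mathsf{OPT}_{\mathsf{LP}}$ for the largest value of a fractional packing, and $\mathsf{OPT}_{\mathsf{ITP}}$ for the largest number of edge-disjoint triangles in $\mathcal T$. Thus $\mathsf{OPT}_{\mathsf{ITP}}\le\lfloor\mathsf{OPT}_{\mathsf{LP}}\rfloor$.

**Listing Triangles.** We use one external result, and only for the running time: all triangles of $G$ can be listed in time $O(\alpha m)$ (Chiba and Nishizeki, 1985). In particular, $|\mathcal T|=O(\alpha m)$.

## 3. Triangle Packing Through MWU

**The MWU Algorithm.** Algorithm 1 is the algorithm of Lüderssen et al. (2026), with their constant $\rho=3$ substituted. The variable $B$ is the oracle's remaining budget, which is $W-c^Tx$ in their notation. Ties are broken arbitrarily.

---

**Algorithm 1** MWU with a Greedy Oracle (Lüderssen et al., 2026)

```
 1: Function MWU(ε):
 2:   δ ← ε/3,  ℓ ← ⌈6 ln(m)/ε²⌉
 3:   x_t ← 0 for all triangles t,  w_e ← 1 for all edges e
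 4:   repeat ℓ times:
 5:     P ← ORACLE(w)
 6:     x_t ← x_t + 3 for all t ∈ P
 7:     L_e ← (Ax)_e,  w_e ← (1+δ)^(L_e) for all e     (loads, weights)
 8:   return x / max_e L_e                             (or 0 if x = 0)

 9: Function ORACLE(w):
10:   c_t ← Σ_{e∈t} w_e for all triangles t            (costs)
11:   P ← ∅,  B ← Σ_e w_e                              (budget)
12:   for each triangle t, by nondecreasing c_t:
13:     if t shares no edge with a triangle of P and 3c_t ≤ B:
14:       P ← P ∪ {t},  B ← B − 3c_t
15:   return P
```

---

We have corrected one misprint. The original description initializes $x_t\leftarrow 1$, whereas its analysis starts from zero loads. The theorem requires $x_t\leftarrow 0$, as we show in Appendix B. There we also check that $\ell$ may be rounded in either direction.

**Guarantees and Overview of the Analysis.** The following statement contains Theorem 2 of Lüderssen et al. (2026). As in their proof, $\varepsilon$ is at most $1$.

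**Theorem 1.** *For every $\varepsilon\in(0,1]$, Algorithm 1 runs in time $O(\alpha m\log^2(n)/\varepsilon^2)$ and returns a fractional packing of value at least*

$$\frac{\lfloor\mathsf{OPT}_{\mathsf{LP}}\rfloor-2}{1+\varepsilon}\;\ge\;\frac{\mathsf{OPT}_{\mathsf{ITP}}-2}{1+\varepsilon}.$$

The returned value is $|x|/\max_e L_e$. One lemma bounds the numerator and another bounds the denominator.

**Lemma 2.** *For all positive weights $w$, the oracle selects at least $\lfloor\mathsf{OPT}_{\mathsf{LP}}/3\rfloor$ triangles.*

**Lemma 3.** *After the last iteration, $L_e\le(1+\varepsilon)\ell$ for every edge $e$.*

Appendix A contains the complete proofs of all three statements.

**Comparison to Existing Analyses.** We keep the original division into a bound on the value and a bound on the loads, and simplify both parts.

For the oracle, Lüderssen et al. (2026) prove the integral version of Lemma 2 in three steps (their Claims 5 and 6). They compare the $i$-th greedy triangle with the optimal triangles of ranks $3i-2$, $3i-1$ and $3i$. They bound the size of a maximal packing, to show that the oracle does not run out of triangles. Finally, they sum the comparisons, to show that it does not run out of budget. Our single invariant replaces all three steps and does not need to order the optimal solution.

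For the loads, they extract abstract oracle properties and apply second-order estimates for arbitrary width (their Lemmas 3 and 4, and Claims 7 and 8). This gives the factor $1+4\varepsilon$. They then substitute $\varepsilon/4$ for $\varepsilon$, which multiplies the number of iterations by $16$. We use that each load grows by exactly $0$ or $3$, so the change in total weight is found by expanding a cube. This removes both the oracle abstraction and the substitution.

The Garg–Könemann analysis of single-triangle updates is also short, but it concerns another algorithm. It relies on every chosen triangle being a cheapest or nearly cheapest one overall, which in a batch is guaranteed only for the first. It also needs an amortized argument to reach near-linear time. Here the time bound is just the cost of sorting $\ell$ times.

## 4. Conclusion

The guarantee of Lüderssen et al. (2026) follows from one invariant of their oracle and an explicit bound on the growth of the total weight. The same proof shows that their algorithm approximates the LP optimum itself. The invariant uses only that a triangle has three edges, so it may also be useful for batched updates in other packing problems with small sets.

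## A. Proofs for the Main Text

### A.1. Proof of Lemma 2

Call a triangle *free* if it shares no edge with a triangle of the current set $P$. During the scan, the costs never decrease, while the budget and the set of free triangles only shrink. Hence the oracle repeatedly selects the first free triangle $t$ in sorted order, and it stops selecting only when there is none or $3c_t>B$.

Alongside the oracle, we maintain a fractional packing $z$ such that

$$z\text{ is supported on free triangles}\quad\text{and}\quad c^Tz\le B. \tag{1}$$

We start with an optimal $z$. It satisfies (1) because $c^Tz=w^TAz\le w^T\mathbf 1=B$.

Suppose that $|z|\ge 3$. Then a free triangle exists; let $t$ be the first. Each unit of mass in $z$ costs at least $c_t$. So $3c_t\le c^Tz\le B$, and the oracle selects $t$.

The triangles that share an edge with $t$, including $t$ itself, carry at most three units of $z$, one for each edge of $t$. Delete this mass from $z$, and delete further mass arbitrarily until exactly three units are gone. Then $c^Tz$ falls by at least $3c_t$, while $B$ falls by exactly $3c_t$. So (1) holds again.

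Each step lowers $|z|$ by $3$, so it can be carried out $\lfloor\mathsf{OPT}_{\mathsf{LP}}/3\rfloor$ times. $\square$

### A.2. Proof of Lemma 3

Let $b=1+\delta$ and $W=\sum_e w_e$. The oracle stays within its budget, so the edges of the triangles in $P$ have total weight at most $W/3$. These triangles are edge-disjoint, so the iteration multiplies the weights of their edges by $b^3$ and leaves all other weights unchanged. Thus $W$ grows by a factor of at most

$$1+\frac{b^3-1}{3}\;=\;1+\delta+\delta^2+\frac{\delta^3}{3}\;\le\; b\,(1+\delta^2)\;\le\; b\exp(\delta^2). \tag{2}$$

Initially $W=m\le\exp(3\delta^2\ell/2)$, by the choice of $\ell$. After $\ell$ iterations, every edge $e$ therefore satisfies

$$b^{L_e}\;\le\;W\;\le\; b^{\ell}\exp(5\delta^2\ell/2)\;\le\; b^{\ell+3\delta\ell}\;=\;b^{(1+\varepsilon)\ell}.$$

The last inequality uses $\ln b\ge\delta-\delta^2/2\ge 5\delta/6$, which holds since $\delta\le 1/3$. $\square$

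### A.3. Proof of Theorem 1

**Putting Everything Together.** Dividing by the largest load makes the output feasible. By Lemma 2, each iteration adds mass at least $3\lfloor\mathsf{OPT}_{\mathsf{LP}}/3\rfloor\ge\lfloor\mathsf{OPT}_{\mathsf{LP}}\rfloor-2$ to $x$. If $x=0$ at the end, the claimed bound is therefore at most $0$ and holds trivially. Otherwise, Lemma 3 gives

$$\frac{|x|}{\max_e L_e}\;\ge\;\frac{\ell\,(\lfloor\mathsf{OPT}_{\mathsf{LP}}\rfloor-2)}{(1+\varepsilon)\,\ell}\;=\;\frac{\lfloor\mathsf{OPT}_{\mathsf{LP}}\rfloor-2}{1+\varepsilon}.$$

**Time Complexity.** We list $\mathcal T$ once, in time $O(\alpha m)$. Each of the $O(\log(n)/\varepsilon^2)$ iterations sorts $\mathcal T$ in time $O(\alpha m\log n)$ and does $O(m+|\mathcal T|)$ other work. The total is $O(\alpha m\log^2(n)/\varepsilon^2)$. $\square$

## B. Remarks on the Pseudocode

The proof above does not depend on this appendix, which justifies our reading of the original pseudocode.

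**Initialization.** The original analysis assumes that the weights start at $1$ and change only through the oracle's output. This corresponds to starting from $x=0$. If one starts from $x=\mathbf 1$, the guarantee is false.

To see this, take $N$ triangles on one common edge, together with $N$ further triangles on separate vertices. Then $m=5N+1$ and $\mathsf{OPT}_{\mathsf{ITP}}=N+1$. Starting from $x=\mathbf 1$, the common edge has load at least $N$, and the final mass is at most $2N+3\ell(N+1)$. The output thus has value at most $2+6\ell$, which is $O(\log N)$ for fixed $\varepsilon$.

**Rounding the Number of Iterations.** The original loop bound is $6X$ with $X=\ln(m)/\varepsilon^2$, and no rounding is specified. Theorem 1 also holds for $\ell=\lfloor 6X\rfloor$.

We may assume $m\ge 9$, since otherwise $\mathsf{OPT}_{\mathsf{LP}}\le m/3<3$ and the bound is trivial. Then $X>2$, so $\ell\ge 6X-1\ge 27X/5$. Hence

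$$\ln m=9\delta^2X\le \tfrac53\delta^2\ell\le 2\delta\ell\ln b.$$

The growth factor on the left of (2) is at most $b^{1+\delta}$, because

$$b^{1+\delta}\ge b\,(1+\delta\ln b)\ge b\Big(1+\delta^2-\frac{\delta^3}{2}\Big)=1+\delta+\delta^2+\frac{1-\delta}{2}\,\delta^3$$

and $(1-\delta)/2\ge 1/3$. Therefore $b^{L_e}\le m\,b^{(1+\delta)\ell}\le b^{(1+3\delta)\ell}$, which is again Lemma 3.
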